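# Minwise Hashing Is Near-Optimal for *k*-Way Best Cluster Search with Growing *k*, under Almost ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-way *best cluster* problem asks for $k$ sets whose resemblance $\frac{|S_1\cap\dots\cap S_k|}{|S_1\cup\dots\cup S_k|}$ is at least $cR_0$, given that some $k$ of the input sets reach $R_0$. Shrivastava and Li solve it by minwise hashing in time about $n^{1+(k-1)\rho}$, where $\rho=\frac{\log 1/R_0}{\log 1/(cR_0)}$. We prove nearly matching lower bounds against all algorithms, for $k$ growing with the input. Our assumption is the randomized *Almost ETH*: for no $\varepsilon>0$ can 3SAT with $N$ clauses be solved in time $2^{O(N^{1-\varepsilon})}$.

When one set is to be taken from each of $k$ lists, no algorithm has exponent $(k\rho)^{1-\varepsilon}$, throughout the range $k\rho\ge k^{\Omega(1)}$. Hashing thus has the right polynomial dependence on both $k$ and $\rho$. When $k$ distinct sets are to be taken from a single collection, no algorithm has exponent $k^{1-\varepsilon}$, for any constants $R_0,c\in(0,1)$. We also obtain the corresponding bounds for close pair search and Minimum $k$-Union.

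## 1 Introduction and Motivation

Locality sensitive hashing (LSH) [1] trades accuracy for time at a rate given by one number, the exponent $\rho$. Shrivastava and Li [2] carried this trade-off from pairs to $k$-tuples. Their algorithm finds a highly similar group of $k$ sets in time about $n^{1+(k-1)\rho}$, where exhaustive search takes $n^k$. The exponent still grows linearly in $k$. Is that a weakness of hashing, or the true price of going beyond pairwise similarity?

Hashing is not obviously the right tool here. Tight groups might be assembled from tight pairs, with an exponent independent of $k$. A better algorithm might also profit more from a generous approximation, with an exponent such as $k\rho^2$. Under Almost ETH, we prove **two** lower bounds.

**(i) One set from each of $k$ lists:** The exponent is $(k\rho)^{1-o(1)}$ whenever $k\rho\ge k^{\Omega(1)}$ (Theorem 1). For example, at $\rho=k^{-1/2}$ hashing has exponent about $\sqrt k$, and no algorithm has exponent $k^{0.49}$. The main tool is a probabilistically checkable proof (PCP) of nearly linear length that stays sound when the prover may offer polynomially many values for each symbol.

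**(ii) A single collection:** For all constants $R_0,c\in(0,1)$, the exponent is $k^{1-o(1)}$ (Theorem 2). This holds even if a cluster of resemblance $0.999$ is promised and one of resemblance $0.001$ is accepted.

**Scope** The hard instances have $k=(\log n)^{\Theta(1)}$, with an arbitrarily small power. The theorems say nothing about a fixed $k$ such as $3$. For a single collection, we do not obtain the trade-off for polynomially small $\rho$.

**Earlier work** Lower bounds on $\rho$ such as [3] concern hash families only. Rubinstein's pairwise lower bound [4] applies to all algorithms, but only for approximation factors close to $1$.

The closest results for $k$ sets concern the largest $k$-wise intersection. Lin [5] proved it W[1]-hard to approximate. Under the Exponential Time Hypothesis (ETH), time $n^{\Omega(k)}$ was shown necessary by Karthik, Laekhanukit and Manurangsi [6] for $k$ lists, and by Bukh, Karthik and Narayanan [7] for one collection. These results control the ratio $c$ but not $\rho$, which measures $c$ against $R_0$. For Minimum $k$-Union, Gap-ETH excludes fixed-parameter $k^{o(1)}$-approximation (see [8]).

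ETH has since been refuted [9], and weaker hypotheses of the form used here have been adopted in its place [10, 11]. Our reductions (Lemmas 3 and 4) are unconditional.

Several ideas come from elsewhere. Giving each of $k$ provers a part of a formula is standard [12, 13], as is sampling a verifier's tests and taking a union bound over proofs [14]. Soundness against short lists was studied in [15, 16]. The decoder in Lemma 2 follows the local list decoding of tensor codes [17, 18]. The last step of Section 5 is modeled on direct product testing [19].

**Organization** Section 2 recalls minwise hashing and states the assumption. Section 3 formulates the problems. Sections 4 and 5 prove the two lower bounds, and Section 6 applies them to related problems.

## 2 Minwise Hashing and Almost ETH

For sets in a universe of size $D$, write $Sim(S_1,\dots,S_k)=|\bigcap_i S_i|/|\bigcup_i S_i|$. Under a random permutation of the universe, the $k$ sets have the same minimum with probability exactly $Sim(S_1,\dots,S_k)$ [2].

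**Definition 1** (*Almost ETH, randomized form*). *For every $\varepsilon>0$, no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{O(N^{1-\varepsilon})}$.*

The only outside theorem we need is the quasilinear PCP theorem.

**Fact 1** (Ben-Sasson and Sudan [20], Dinur [21]). *There are a constant $\varepsilon_0>0$, a finite alphabet $\Sigma$, and a polynomial-time map from 3CNF formulas $\varphi$ with $N$ clauses to systems $\Phi$ of $N'\le N\,\mathrm{polylog}\,N$ binary constraints over $\Sigma$, with each variable in $O(1)$ constraints, such that the following holds. If $\varphi$ is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\varepsilon_0N'$ constraints.*

By taking disjoint copies we may assume $N'\ge N$. Throughout, $N$ is sufficiently large.

## 3 *k*-way Best Cluster Formulation

The thresholds $R_0,c\in(0,1)$ may depend on $k$. We require only that they be rational numbers computable in time $k^{O(1)}$. We consider two kinds of input.

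1. (**$k$ lists**) There are $k$ lists of at most $n$ sets each. A *tuple* takes one set from each list.
2. (**Single collection**) There is one collection of at most $n$ sets. A *tuple* consists of $k$ distinct members.

In the **$k$-way $c$-Best Cluster ($c$-BC)** problem, if some tuple has $Sim\ge R_0$, we must report a tuple with $Sim\ge cR_0$, with probability at least $2/3$.

**Definition 2** *An algorithm has **exponent** $e(k)$ if it runs in time $2^{k^{O(1)}}(D\log n)^{O(1)}\,n^{e(k)}$, where the hidden constants do not depend on $k$.*

**Fact 2** ([2]). *Both versions of $c$-BC have an algorithm of exponent $1+(k-1)\rho$.*

We recall the argument, which applies equally to lists. Key each hash table by $K=\lceil (k-1)\log n/\log\frac1{cR_0}\rceil$ minwise hashes, and build $L=\lceil 2R_0^{-K}\rceil=O(n^{(k-1)\rho}/R_0)$ tables. The promised tuple collides in some table with probability at least $1-e^{-2}$. Its first member takes part, in expectation, in at most $L$ collisions of tuples with $Sim<cR_0$. So it suffices to inspect $10L+1$ colliding tuples for each possible first member.

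Our lower bounds pass through a problem about unions.

**Definition 3** *A **$(U,C)$-union instance** is an input of either kind whose sets have size at most $U$. It is a YES instance if some tuple has a union of size at most $U$. It is a NO instance if every tuple has a union of size at least $CU$.*

**Lemma 1** *Let $C\ge1+4/\rho$. In randomized time $2^{k^{O(1)}}(nU)^{O(1)}$, we can replace each set $S$ of a $(U,C)$-union instance by a set $\hat S$ in a universe of size $D=2^{k^{O(1)}}U\log n$, so that the following holds with probability $0.99$.*

- *A YES instance has a tuple with $Sim\ge R_0$.*
- *In a NO instance, every tuple has $Sim<cR_0$.*
- *Distinct sets remain distinct.*

**Proof:** Choose $\theta$ so that $z=(1-\theta)^U$ lies in $[R_0^{2/3},R_0^{1/3}]$. Draw independent sets $X_1,\dots,X_D$, each containing every element independently with probability $\theta$. Put $\hat S=\{i: X_i\cap S=\emptyset\}$.

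If a tuple has a union of size $u$, then $i$ lies in all its new sets with probability $(1-\theta)^u$. By Hoeffding's inequality, once $D\ge O(\tau^{-2}k\log n)$, the densities of all new sets and of the intersections of all tuples are within $\tau$ of their expectations, with probability $0.995$.

A YES instance then has a tuple with $Sim\ge z-\tau$. In a NO instance every tuple has $Sim\le (z^C+\tau)/(z-\tau)$, and
$$z^{C-1}\le R_0^{4/(3\rho)}=(cR_0)^{4/3}.$$
The numbers $z$, $R_0^{2/3}-R_0$ and $cR_0-(cR_0)^{4/3}$ are all at least $2^{-k^{O(1)}}$. So some $\tau=2^{-k^{O(1)}}$ gives the first two claims.

Each $X_i$ separates two given distinct sets with probability at least $\theta z\ge 2^{-k^{O(1)}}/U$. A union bound gives the third claim. $\square$

## 4 A Near-Optimal Lower Bound for *k* Lists

**Theorem 1** *Assume Almost ETH. Suppose that $k\rho\ge k^a$ for some constant $a>0$ and all large $k$. Then, for every $\varepsilon\in(0,1)$, $k$-way $c$-BC on $k$ lists has no algorithm of exponent $(k\rho)^{1-\varepsilon}$.*

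Think of an element as a position in a PCP together with a value. A union that is $C$ times larger than an honest proof then offers about $C$ values for each position. The usual way to defeat such a prover is to lower the soundness error to $1/\mathrm{poly}(C)$. This lengthens the proof by a power of $C$, and so loses the dependence on $\rho$ that we are after. We use a proof whose length does not depend on $C$.

**The proof format** Fix a constant integer $g\ge2$, and let $d=\lceil(2N')^{1/g}\rceil$. Take a field $\mathbb F$ with $2d\le|\mathbb F|<4d$ and a subset $H\subseteq\mathbb F$ of size $d$. Identify $\Sigma$ with a subset of $\mathbb F$, and the variables of $\Phi$ with points of $H^g$.

There are $U=g|\mathbb F|^{g-1}$ axis-parallel lines in $\mathbb F^g$. A *label* for a line is a polynomial of degree less than $d$ on that line. Every assignment extends to a polynomial on $\mathbb F^g$ of individual degree less than $d$. Its restrictions to the lines are the *honest* labels.

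**The test** Let $j=\lceil\log_2(4Uk^2)\rceil$ and $t=\lceil(j^g\ln|\mathbb F|+2)/\varepsilon_0\rceil$.

1. Choose $J_1,\dots,J_g\subseteq\mathbb F$, each formed by $j$ independent uniform samples.
2. Choose $t$ independent uniform constraints of $\Phi$.
3. For every variable $v$ of these constraints and every *level* $l\in\{1,\dots,g\}$, read the labels of the lines
$$\{\sigma_1\}\times\dots\times\{\sigma_{l-1}\}\times\mathbb F\times\{v_{l+1}\}\times\dots\times\{v_g\},\qquad \sigma_i\in J_i. \tag{1}$$
4. Accept if these labels agree wherever their lines meet, and the values they give to the variables satisfy the $t$ constraints.

The line of level $1$ passes through $v$, so the last step is well defined. For $k\le N$ the test reads at most $w=2tgj^{g-1}=\mathrm{polylog}\,N$ lines. It always accepts the honest labels of a satisfying assignment.

**Lemma 2** *Let $\varphi$ be unsatisfiable, and fix at most $k$ candidate labels for each line. With probability at least $1/2$, the test rejects every choice of candidates for the lines it reads.*

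**Proof:** Two distinct labels agree on less than half of a line. Hence, except with probability $Uk^2 2^{-j}\le1/4$, the following holds for every $l$ and every line in direction $l$: any two of its candidates differ at some position in $J_l$. Fix such $J_1,\dots,J_g$.

Let $\lambda:J_1\times\dots\times J_g\to\mathbb F$ be any function. For a variable $v$, we define $\alpha_\lambda(v)$ by going through the lines (1) from level $g$ down to level $1$. On a line of level $g$, the values at the positions $J_g$ are prescribed by $\lambda$. On a line of level $l<g$, the points at the positions $J_l$ lie on lines of level $l+1$, so their values are prescribed by labels already selected. In both cases at most one candidate fits, and we select it. Let $\alpha_\lambda(v)$ be the resulting value at $v$. If some step fails, or the value is not in $\Sigma$, use a default value.

The assignment $\alpha_\lambda$ does not depend on the $t$ constraints. Suppose that some choice of candidates is accepted, and let $\lambda$ be its restriction to $J_1\times\dots\times J_g$. By downward induction on the level, the choice consists of the labels selected above. So $\alpha_\lambda$ satisfies all $t$ constraints. By Fact 1, this happens for some $\lambda$ with probability at most $|\mathbb F|^{j^g}(1-\varepsilon_0)^t\le1/4$. $\square$

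**Lemma 3** *Fix $\eta>0$. For all integers $2\le C\le k\le N$, there is a randomized reduction from 3SAT with $N$ clauses to $(U,C)$-union instances on $k$ lists, with $U\le N^{O(1)}$ and*
$$\log_2 n\le N^{1+\eta}\,C/k .$$
*It runs in time $2^{O(N^{1+\eta}C/k)}$ and errs with probability $o(1)$.*

**Proof:** Take $g>1/\eta$. The elements are the pairs (line, label). Put
$$\beta=\lceil\log_2(U|\mathbb F|^d+1)\rceil=O(d\log N),\qquad t'=\lceil 2CU\beta/k\rceil .$$
For each of the $k$ lists, draw $t'$ independent tests. Consider every way to give one label to each line read by these tests so that all of them accept. For each such way, put the corresponding set of pairs in the list.

If $\varphi$ is satisfiable, the honest labels give a tuple whose union has size at most $U$.

Suppose that $\varphi$ is unsatisfiable. The union of a tuple has at most $k$ labels per line. Fix any set $Z$ of at most $CU$ pairs with this property. By Lemma 2, the probability that every list contains a subset of $Z$ is at most $2^{-kt'}\le2^{-2CU\beta}$. There are at most $2^{CU\beta}$ choices of $Z$. So we obtain a NO instance with probability $1-o(1)$.

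Since $U\beta\ge d^g\ge k$, we have $t'\le3CU\beta/k$. The number of labelings enumerated for each list is at most $2^{t'w\beta}$, and
$$t'w\beta\le \frac Ck\, d^{g+1}\,\mathrm{polylog}\,N\le \frac Ck\,N^{1+\eta}. \qquad\square$$

**Proof of Theorem 1:** Suppose that such an algorithm exists. Given $\varphi$, let $k=\lceil N^\gamma\rceil$. Here $\gamma>0$ is a constant so small that the terms $k^{O(1)}$ in Definition 2 and Lemma 1 are at most $\sqrt N$. Choose an integer $C$ with $1+4/\rho\le C\le7/\rho$. Then $C\le7k^{1-a}\le k$.

Apply Lemma 3 with $\eta=a\gamma\varepsilon/2$, and then Lemma 1. Run the algorithm, and accept if it returns a tuple with $Sim\ge cR_0$. This decides $\varphi$ with bounded error. The logarithm of the total time is
$$O(\sqrt N)+O\!\left(\frac{N^{1+\eta}}{k\rho}\,(k\rho)^{1-\varepsilon}\right)=O\!\left(\sqrt N+N^{1-\eta}\right),$$
which contradicts Almost ETH. $\square$

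## 5 A Lower Bound for a Single Collection

**Theorem 2** *Assume Almost ETH, and fix rational constants $R_0,c\in(0,1)$. For every $\varepsilon\in(0,1)$, $k$-way $c$-BC on a single collection has no algorithm of exponent $k^{1-\varepsilon}$.*

We cannot simply merge the lists of Section 4. One list contains many nearly identical sets, and these form a cluster whether or not $\varphi$ is satisfiable. We need a different reduction.

**Lemma 4** *There is a constant $\kappa$ with the following property. Let $T\ge4$ and $r\ge2$ be integers, let $k=Tr$, and suppose that $k^{\kappa T}\le N$. Then 3SAT with $N$ clauses reduces to $(r^T,T/2)$-union instances on a single collection. The reduction is randomized and errs with probability $o(1)$. Both $n$ and the running time are at most $2^{N\,\mathrm{polylog}(N)/r}$.*

The construction has $k$ provers with overlapping views, and a random filter discards most of their answers. The filter forces different answers of one prover to be far apart. It also forces local agreement between provers to extend to a global solution.

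### 5.1 The construction

**Colors** The $k$ *colors* form $T$ groups of size $r$. A *transversal* contains one color from each group. Let $\mu_m$ be the distribution of the union of $m$ independent uniform transversals. Let $M=2^{10\ell}$, where $\ell$ is a sufficiently large absolute constant. Put $L=r^{TM/2}$ and $\kappa=10M$, so that $kL\le N^{1/10}$.

**The grid** Assign each constraint of $\Phi$ to a random row of an $L\times L$ grid, and each variable to a random column. Each of the $2N'$ occurrences of a variable in a constraint then lands in a cell. Every occurrence is independent of all but $O(1)$ others. By Chebyshev's inequality, with probability $1-O(L^4/N')$ no cell receives more than $4N'/L^2$ occurrences. Assume that this is so.

A cell holds $h$ *data bits*, which record values for its occurrences, and $h$ *free bits*. Here $h=\Theta(N'/L^2)$ is even. Put $W=hL^2=\Theta(N')$. A row is *legal* if its values satisfy its constraints. A column is *legal* if it gives the same value to all occurrences of each variable. Legality ignores the free bits.

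If $\varphi$ is satisfiable, some filling of the grid makes all rows and columns legal. Otherwise the following holds with $\varepsilon_1=\varepsilon_0/4$.

> **(G)** If legal contents are proposed for some rows and some columns, then at most $(1-\varepsilon_1)L^2$ cells receive the same content from their row and their column.

To see this, extend the proposed columns to an assignment. Each of its at least $\varepsilon_0N'$ violated constraints has an occurrence in a cell without agreement.

Index the rows, and likewise the columns, by the $(M/2)$-tuples of transversals. Let $A_i$ be the union of tuple $i$. The *owner set* of cell $(i,j)$ is $A_i\cup A_j$. For a uniform cell it has distribution $\mu_M$. For a set $A$ of colors, let $V(A)$ consist of the cells whose owner set contains $A$. Note that $V(A)$ shrinks as $A$ grows.

**Items** An *item* $x$ consists of a color $u_x$ and a filling of $V(\{u_x\})$ in which every row or column $i$ with $u_x\in A_i$ is legal. A color owns at most an $M/r$ fraction of the cells, so there are at most $k2^{2MW/r}$ items.

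For $A\ni u_x$, the *label* $x[A]$ is the restriction of $x$ to $V(A)$. The set associated with $x$ is
$$S_x=\{(A,x[A]) : A\text{ is a transversal containing }u_x\},\qquad |S_x|=s:=r^{T-1}.$$
For a set $Y$ of items, define
$$Y[A]=\{x[A]:x\in Y,\ u_x\in A\},\qquad \Lambda_m(Y)=\mathbb E_{A\sim\mu_m}|Y[A]|.$$
The union of the sets $S_x$ for $x\in Y$ has size $r^T\Lambda_1(Y)$.

To compare items of one color $u$, let $\nu_m$ be the distribution obtained from $\mu_m$ by replacing the part in the group of $u$ by $\{u\}$. The union of independent samples from $\nu_m$ and $\nu_{m'}$ has distribution $\nu_{m+m'}$. For items $x,y$ of color $u$, put $d_m=\Pr_{A\sim\nu_m}(x[A]\ne y[A])$. Labels that differ at $A\cup A'$ also differ at $A$ and at $A'$. Hence
$$d_{m+m'}\le d_md_{m'}. \tag{2}$$
Call distinct items of one color *close* if $d_M<(8M)^{-2}$.

**The filter** Keep each pair (transversal, label) independently with probability $2^{-b}$, where $b=W/(2r^T)$. An item *survives* if all elements of its set are kept. It is *retained* if it survives and no item close to it survives. The output consists of the sets of the retained items. It can be computed by enumeration in time $2^{O(W/r)}N^{O(1)}$.

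### 5.2 What the filter does

**Lemma 5** *If $\varphi$ is satisfiable, the output is a YES instance with probability $1-o(1)$.*

**Proof:** Fix data bits that make all rows and columns legal. Each of the $2^W$ choices of free bits gives $k$ items, one per color, whose union has size $r^T$. Let $Z$ count the choices for which all $k$ items survive. Then $\mathbb EZ=2^{W/2}$.

Suppose that two choices agree on exactly the set $E$ of cells. The family $\mathcal A=\{A:V(A)\subseteq E\}$ is closed under supersets, and a cell whose owner set is in $\mathcal A$ belongs to $E$. So $\mu_1(\mathcal A)\le\mu_M(\mathcal A)\le|E|/L^2$.

The two choices share $r^T\mu_1(\mathcal A)$ elements. Their joint survival probability therefore exceeds the product of the individual probabilities by a factor of at most $2^{h|E|/2}$. Two random choices agree on $E$ with probability $2^{-h|E|}$, and so
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_E2^{-h|E|/2}=(1+2^{-h/2})^{L^2}=1+o(1).$$
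Thus $Z\ge\mathbb EZ/2$ with probability $1-o(1)$.

Now condition on the survival of one choice, and let $x$ be one of its items. Group the items $y$ close to $x$ by the set $E$ of cells where they differ from $x$. This set determines $d_1$ and $d_M$. By (2) we have $d_M\le d_1^2$, so closeness gives $d_M\le d_1/(8M)$.

If a cell with owner set $P$ is in $E$, then $u_x\in P$. Moreover, the labels of $x$ and $y$ differ at the subset of $P$ obtained by dropping the other colors in the group of $u_x$. The groups are independent, so
$$|E|/L^2\le (M/r)\,d_M\le d_1/(8r).$$
There are thus at most $2^{2h|E|}\le2^{Wd_1/(4r)}$ items $y$ for this $E$. Each has $d_1s$ elements on which we have not conditioned, so it survives with probability $2^{-Wd_1/(2r)}$.

Since $d_1\ge1/s$, the probability that one of the $k$ items has a close survivor is at most $k\,2^{L^2}2^{-W/(4r^T)}=o(1)$. By Markov's inequality, with probability $1-o(1)$ fewer than $\mathbb EZ/2$ surviving choices are spoiled in this way. So for some choice all $k$ items are retained. $\square$

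**Lemma 6** *With probability $1-o(1)$, every set $Y$ of at most $k$ surviving items satisfies*
$$\Lambda_1(Y)\le8\,\Lambda_M(Y). \tag{3}$$

**Proof:** List the items of a nonempty $Y$ in some order. Its *pattern* records their colors and, for every transversal and every owner set, which items have equal labels there. There are $2^{O(kL^2\log k)}$ patterns, and the pattern determines $\Lambda_1$ and $\Lambda_M$.

Given the pattern, a cell with owner set $P$ is specified by $|Y[P]|$ strings of $2h$ bits. So at most $2^{2W\Lambda_M}$ sets $Y$ have this pattern. Each survives with probability $2^{-W\Lambda_1/2}$. If the pattern violates (3), the expected number of survivors is at most $2^{-W\Lambda_1/4}\le2^{-W/(4r)}$. The sum over all patterns is $o(1)$. $\square$

From now on we assume the conclusion of Lemma 6.

### 5.3 Items of one color are nearly disjoint

**Lemma 7** *Every nonempty set $Y$ of at most $k$ retained items of one color contains an item that shares at most $s/4$ elements with the others.*

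**Proof:** Suppose not. Each $A\sim\nu_m$ partitions $Y$ into classes of equal label. Let $n_m$ be the expected number of classes, which is nonincreasing in $m$. We have $\Lambda_1=n_1/r$ and $\Lambda_M\le(M/r)n_M$. So (3) gives
$$n_1\le8M\,n_M. \tag{4}$$
We show that $n_m$ decreases too quickly for (4) to hold.

Let $m$ be a power of two with $2^\ell\le m<2^{5\ell}$. No two items of $Y$ are close, so (2) gives $d_m\ge(8M)^{-2m/M}$. Two given items therefore lie in the same class with probability at most $p=2\ln(8M)/\sqrt M$. The same bound holds under $\nu_{m/8}$.

A sample from $\nu_m$ is the union of eight independent samples from $\nu_{m/8}$. By supposition, each of these gives a fixed item $x$ a classmate, except with probability $(3/4)^{m/8}$. Choose one classmate from each. Two given choices coincide with probability at most $p$. So the class of $x$ has fewer than nine members with probability at most $8(3/4)^{m/8}+28p$.

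Take two independent partitions from $\nu_m$. In each class of each partition, mark one member, and also mark nine members if there are that many. Do this without looking at the other partition. Call a class *bad* if, in the other partition, either of the following occurs:

- its singly marked member lies in a class of size less than nine;
- two of its nine marked members lie in the same class.

A class is bad with probability at most $\xi=8(3/4)^{m/8}+64p$. For large $\ell$ we have $\xi\le1/144$.

Consider a class of the finest common coarsening that contains no bad class. It contains a class of the first partition, and hence a class of the second with at least nine members. Hence it contains at least nine classes of the first partition.

The partition given by the union of the two samples is at least as coarse as this common coarsening. Therefore
$$n_{2m}\le(1/9+2\xi)\,n_m\le n_m/8.$$
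Applying this $4\ell$ times gives $n_M\le M^{-6/5}n_1$, which contradicts (4). $\square$

### 5.4 From a small union to a solution

**Lemma 8** *If $\varphi$ is unsatisfiable, any $k$ retained items have a union of size at least $ks/2$.*

**Proof:** Suppose that some $k$ retained items have a smaller union.

*Step 1: Pruning.* By Lemma 7, we can order the items of each color so that each shares at most $s/4$ elements with its predecessors. Delete those shared elements from its set. The trimmed sets have size at least $3s/4$, and those of one color are disjoint.

Now repeatedly discard an item whose trimmed set shares at most $s/4$ elements with the other remaining trimmed sets. If all items were discarded, the union would have size at least $ks/2$. So a nonempty set $Y$ remains, in which each item shares more than $s/4$ elements with items of other colors. Write $\Lambda_m=\Lambda_m(Y)$.

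Say that $A$ *supports* $x\in Y$ if some $y\in Y$ with $u_y\in A$ agrees with $x$ on $V(A\cup\{u_x\})$. A uniform transversal supports $x$ with probability more than $1/4$. Indeed, replacing its member in the group of $u_x$ by $u_x$ selects a uniform element of $S_x$. If an item of another color shares that element, it serves as $y$. Support is preserved when $A$ grows, so
$$\Pr_{A\sim\mu_m}(A\text{ does not support }x)\le(3/4)^m. \tag{5}$$

*Step 2: Choosing a scale.* Let $\zeta=\varepsilon_1/7$, and let $m_0$ be the least power of two with $(3/4)^{m_0}\le\zeta$. Every label at a union of transversals is a restriction of a label at one of them. Together with (3), this gives
$$\Lambda_{2m_0}\le2m_0\Lambda_1\le16m_0\Lambda_M.$$
We take $M$ so large that $(1-\zeta)^{\log_2(M/2m_0)}<1/(16m_0)$. Then some power of two $m\in[m_0,M/4]$ satisfies
$$\Lambda_{4m}\ge(1-\zeta)\Lambda_{2m}. \tag{6}$$

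*Step 3: Restriction is nearly injective.* Let $Q,B\sim\mu_{2m}$ be independent. Let $I_Q$ and $I_B$ be the images of $Y[Q]$ and $Y[B]$ under restriction to $V(Q\cup B)$. Then $Y[Q\cup B]=I_Q\cup I_B$.

If $Q$ supports $x$ and $u_x\in B$, the image of $x[B]$ lies in $I_Q$. So (5) gives $\mathbb E|I_B\setminus I_Q|\le\zeta\Lambda_{2m}$. By (6) and symmetry,
$$\mathbb E\big(|Y[Q]|-|I_Q|\big)=\mathbb E\big(|Y[B]|-|I_B|\big)\le2\zeta\Lambda_{2m}.$$

Call $\lambda\in Y[B]$ *ambiguous* if its image has two or more preimages in $Y[Q]$. The number of ambiguous labels is at most $(|Y[Q]|-|I_Q|)+(|Y[B]|-|I_B|)$. Its expectation is thus at most $4\zeta\Lambda_{2m}$.

*Step 4: Decoding.* Draw a pair $(B,\lambda)$ with $\lambda\in Y[B]$, giving each such pair probability $\mu_{2m}(B)/\Lambda_{2m}$. For each $A$, let $\sigma(A)$ be a label in $Y[A]$ that agrees with $\lambda$ on $V(A\cup B)$, if there is one.

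Draw $A,A'\sim\mu_m$ independently, and let $Q=A\cup A'$. By (5), each of $\sigma(A)$ and $\sigma(A')$ is undefined with probability at most $\zeta$. By Step 3, $\lambda$ is ambiguous with probability at most $4\zeta$. Outside these events, the restrictions of $\sigma(A)$ and $\sigma(A')$ to $V(Q)$ are members of $Y[Q]$ with the same image as $\lambda$, so they are equal. We can therefore fix $(B,\lambda)$ so that $\sigma(A)$ and $\sigma(A')$ are defined and agree on $V(A\cup A')$ with probability at least $1-6\zeta$.

For a row or column $i$, let $A(i)$ be the union of the first $m$ transversals of its tuple. This row or column lies inside $V(A(i))$. Propose for it the content given by $\sigma(A(i))$, when defined. The content is legal, because it comes from an item whose color is in $A(i)\subseteq A_i$.

Cell $(i,j)$ lies in $V(A(i)\cup A(j))$. For a uniform cell, $A(i)$ and $A(j)$ are independent samples from $\mu_m$. So rows and columns agree on at least $(1-6\zeta)L^2>(1-\varepsilon_1)L^2$ cells, which contradicts (G). $\square$

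**Proof of Lemma 4:** The size and time bounds were given in Section 5.1. Lemma 5 covers satisfiable formulas. Lemmas 6 and 8 cover unsatisfiable ones, since $ks/2=(T/2)\,r^T$. $\square$

**Proof of Theorem 2:** Fix an integer $T\ge2+8/\rho$. Let $r=\lceil N^\gamma\rceil$ and $k=Tr$. Here $\gamma>0$ is a constant so small that $k^{\kappa T}\le N$ and the terms $k^{O(1)}$ in Definition 2 and Lemma 1 are at most $\sqrt N$.

Apply Lemmas 4 and 1. An algorithm of exponent $k^{1-\varepsilon}$ then decides $\varphi$ with bounded error. The logarithm of the total time is $O(\sqrt N)+N^{1-\gamma\varepsilon}\,\mathrm{polylog}\,N$, which contradicts Almost ETH. $\square$

## 6 Close Pair Search and Minimum *k*-Union

In the $k$-way form of the $c$-Close Pair ($c$-CP) problem of [2], one of the $k$ sets is a query, and the other $k-1$ come from the data.

**Corollary 1** *Under the same assumptions, Theorems 1 and 2 hold for $k$-way $c$-CP, when time is counted as preprocessing plus one query.*

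**Proof:** Run the reductions with $k-1$ in place of $k$, and use the whole universe as the query. The resemblance is then the density of the intersection. It obeys both estimates in the proof of Lemma 1. $\square$

Minimum $k$-Union asks for the tuple with the smallest union. A standard argument gives ratio $C$ with exponent $O(1+k/C)$, as follows. An optimal tuple, with union size $u$, has $j$ members outside whose union every other member has at most $u/(j+1)$ elements. These members can be chosen greedily. Guessing them and completing the tuple with the smallest remainders gives ratio at most $(k+1)/(j+1)$.

**Corollary 2** *Assume Almost ETH, and let $a,\varepsilon\in(0,1)$ be rational constants. Minimum $k$-Union on $k$ lists has no $k^{1-a}$-approximation of exponent $k^{a(1-\varepsilon)}$. On a single collection it has no constant-factor approximation of exponent $k^{1-\varepsilon}$.*

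**Proof:** An approximation with ratio less than $C$ decides $(U,C)$-union instances. Their universe has size at most $knU$. The calculations in the proofs of Theorems 1 and 2 now apply directly to Lemmas 3 and 4. $\square$

## 7 Future Work

***A single collection with small $\rho$.*** Lemma 4 has the right dependence on the gap, since $r=\Theta(k\rho)$. However, its grid has $k^{O(1/\rho)}$ cells. A construction of size $k^{O(1)}$ would extend Theorem 1 to a single collection.

***Fixed $k$.*** Our use of Almost ETH needs $k$ to grow. It would be valuable to obtain the same trade-off for fixed $k$ from an assumption about $k$-Clique.

***Lower-order savings.*** Our bounds leave room for an exponent such as $k\rho/\log k$. Can the ideas behind [9] achieve a saving of this kind?

## 8 Conclusions

Under Almost ETH, the nearly linear growth of the exponent with $k$ is inherent in $k$-way best cluster search, at every pair of constant thresholds. For $k$ lists and $k\rho\ge k^{\Omega(1)}$, minwise hashing attains the best possible exponent up to a factor $(k\rho)^{o(1)}$.
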